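\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\bbe}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\exit}{\mathrm{Exit}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hxi}{\widehat{\xi}}

\title{Closed Form Model Selection for Censored Conjunctive Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Beerenwinkel and Sullivant showed that the maximum likelihood poset of a
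fully observed continuous time conjunctive Bayesian network is the largest
poset compatible with the data. We extend this theorem to the censored
model, in which only genotypes are observed. The exact statement fails
there already for three mutations. However, for $N$ genotypes drawn from any
network on $n$ mutations, the largest compatible poset with closed form
rates attains the global maximum of the log-likelihood up to an additive
error $O(n^2\log^5(nN))$, with high probability. No condition is imposed on
the poset or on the rates. An error of order $n^2\log n$ can occur, and the
estimator is minimax optimal in Hellinger distance up to logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

Tumors and drug resistant viruses arise through a succession of genetic
changes, some of which become possible only after others have taken place.
This succession is seldom watched directly. A typical study obtains one
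genotype from each patient, at an unknown stage of the disease, and the
order constraints have to be inferred from these snapshots.

The continuous time conjunctive Bayesian network (CT-CBN) of \citet{BS}
describes the process by a poset of mutations and an exponential waiting
time for each mutation. If all occurrence times are recorded, then both the
poset and the rates have explicit maximum likelihood (ML) estimates, and the
ML poset is the largest poset compatible with the data
\citep[Proposition~2.2 and Theorem~2.3]{BS}. Snapshots are described by the
censored CT-CBN, in which the genotype is read at an unobserved exponential
time. Beerenwinkel and Sullivant let their theorem guide the choice of poset
for censored data too, although its proof needs the occurrence times. They
fit the rates by an EM algorithm, which is a local method and can take time
exponential in the number of mutations for each iteration.

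In this paper, we determine how much of the theorem survives censoring. The
largest compatible poset need not be the ML poset. Nevertheless, if $N$
genotypes are drawn from any censored CT-CBN on $n$ events, then with high
probability this poset, together with rates that are ratios of counts, has
total log-likelihood within $O(n^2\log^5(nN))$ of the maximum over all
posets and all rates. The estimate is computed in $O(Nn^2)$ operations. The
bound is uniform over the model, so it also covers samples that are too
small to identify the poset, and it is optimal up to logarithmic factors.

The closest earlier result concerns the discrete conjunctive Bayesian
network (D-CBN), which generalizes the oncogenetic trees of \citet{Desper}.
\citet[Proposition~2 and Theorem~5]{BES} found its ML parameters and ML
poset in closed form. Our estimator is theirs, converted to rates in the way
that \citet{BS} suggest for starting the EM algorithm. What is new is the
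guarantee for the censored CT-CBN, which is a different family of
distributions. Later work on the CT-CBN has added observation errors
\citep{Gerstung} and recorded sampling times \citep{M15}. Monte Carlo methods
now handle many mutations, both for the CT-CBN \citep{M16} and for related
Markov chains \citep{Gotovos}. We are not aware of an earlier polynomial time
method with a finite sample guarantee relative to the global maximum of the
censored likelihood.

Section~2 defines the model and the estimator and states the main theorem.
The proof occupies the next three sections. Section~3 treats the estimated
rates, Section~4 bounds the delays caused by spurious relations, and
Section~5 turns these bounds into a comparison of likelihoods. Section~6
contains two lower bounds, and Section~7 is a discussion.

\section{Censored Conjunctive Bayesian Networks}

In this section, we recall the model and state our extension of the ML poset
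theorem. Let $P$ be a poset on $[n]$, let $J(P)$ be its lattice of order
ideals, and let $\pa(j)=\{i:i\prec j\}$. For $S\in J(P)$, the set $\exit(S)$
consists of all $j\notin S$ with $\pa(j)\subseteq S$. We add the poset as a
subscript when necessary. A poset $Q$ \emph{refines} $P$ if it contains all
relations of $P$.

Let $T,E_1,\dots,E_n$ be independent $\Exp(1)$ variables. Given rates
$\lambda=(\lambda_1,\dots,\lambda_n)$, put
\[
 Z_j=E_j/\lambda_j,\qquad \sigma_j=\max_{i\prec j}X_i,\qquad X_j=\sigma_j+Z_j,
\]
where an empty maximum is zero. The observed \emph{genotype} is
$G=\{j:X_j<T\}$, and we denote its distribution by $p_{P,\lambda}$. Giving
the sampling time $T$ rate one only fixes the unit of time. The true rates
are always positive and finite. Fitted rates may be $0$ or $\infty$, with
the convention $\infty\cdot0=0$. For finite rates and $S\in J(P)$, the race
between exponential clocks gives
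\begin{equation}\label{eq:chain}
 p_{P,\lambda}(S)=\prod_{j\in S}\lambda_j\,\sum\ \prod_{t=0}^{|S|}
 \frac{1}{1+\lambda_{\exit(C_t)}},
\end{equation}
where $\lambda_I=\sum_{i\in I}\lambda_i$ and the sum is over the saturated
chains $\emptyset=C_0\subset\dots\subset C_{|S|}=S$ in $J(P)$
\citep[cf.][Theorem~4.1]{BS}.

It is convenient to measure time backwards from $T$. Let $U_j=(T-\sigma_j)_+$
and $Y_j=(T-X_j)_+$, so that
\begin{equation}\label{eq:rec}
 U_j=\min\bigl(T,\min_{i\prec j}Y_i\bigr),\qquad Y_j=(U_j-Z_j)_+,\qquad
 G=\{j:Y_j>0\}.
\end{equation}
Integrating out the $E_j$ with $j\notin S$ yields, for every $S\subseteq[n]$,
\begin{equation}\label{eq:int}
 p_{P,\lambda}(S)=\int e^{-T}\prod_{j\in S}\one\{Y_j>0\}e^{-E_j}
 \prod_{j\notin S}e^{-\lambda_jU_j}\,dT\,dE_S ,
\end{equation}
where the recursion \eqref{eq:rec} is run with $Y_j=0$ for $j\notin S$.
Each of $U_j$ and $Y_j$ is $\Exp(1)$ conditionally on being positive.
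In particular,
\begin{equation}\label{eq:theta}
 \Prob\bigl(j\in G\mid\pa(j)\subseteq G\bigr)=\lambda_j/(1+\lambda_j).
\end{equation}

The data are genotypes $G_1,\dots,G_N$, and the log-likelihood is
\[
 \ell(Q,\mu)=\sum_{m=1}^N\log p_{Q,\mu}(G_m).
\]
The \emph{largest compatible poset} $\hP$ has $i\prec j$ whenever every $G_m$
that contains $j$ also contains $i$. Events that occur in exactly the same
observations are ordered by their labels. We estimate the rates by
\[
 \hl_j=A_j/B_j,\qquad A_j=\#\{m:j\in G_m\},\qquad
 B_j=\#\{m:j\in\exit_{\hP}(G_m)\},
\]
with $0/0=0$. The pair $(\hP,\hl)$ can be computed in $O(Nn^2)$ operations.
Breaking the ties differently amounts to a permutation of the events that
fixes every $G_m$, so it does not change $\ell(\hP,\hl)$.

\begin{ex}\label{ex:three}
Let $n=3$, and suppose that we observe $\emptyset$ once and each of $\{1,2\}$
and $\{1,3\}$ twice. Then $\hP$ has the relations $1\prec2$ and $1\prec3$.
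With $\theta=\mu_1/(1+\mu_1)$ and $x=\sqrt{\mu_2\mu_3}$, its likelihood is
\[
 (1-\theta)\theta^4
 \left(\frac{\mu_2\mu_3}{(1+\mu_2+\mu_3)^2(1+\mu_2)(1+\mu_3)}\right)^2
 \le\frac{4^4}{5^5}\left(\frac{x}{(1+2x)(1+x)}\right)^4 .
\]
The last fraction is at most $3-2\sqrt2$, so the likelihood is less than
$7.1\cdot10^{-5}$. The poset without relations, with rates
$(4,\frac12,\frac12)$, has likelihood $\frac16(\frac5{33})^4>8.7\cdot10^{-5}$.
Thus $\hP$ is not an ML poset. \qed
\end{ex}

Repeating these five observations makes the loss in log-likelihood grow
linearly in $N$. Our main result says that this does not happen for data
drawn from the model. We write $H^2(p,q)=1-\sum_S\sqrt{p(S)q(S)}$ for the
squared Hellinger distance. The letters $C$ and $c$ denote positive absolute
constants that may change from line to line.

\begin{thm}\label{thm:main}
Let $P$ be any poset on $[n]$, let $\lambda\in(0,\infty)^n$, and let
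$G_1,\dots,G_N$ be independent with distribution $p_{P,\lambda}$. Let
$0<\delta<1$ and $L=\log(25n^2N/\delta)$. With probability at least $1-\delta$,
\[
 \ell(\hP,\hl)\ \ge\ \max_{Q,\mu}\,\ell(Q,\mu)-Cn^2L^5
 \qquad\text{and}\qquad
 H^2\bigl(p_{P,\lambda},p_{\hP,\hl}\bigr)\le\frac{Cn^2L^5}{N},
\]
where the maximum is over all posets $Q$ on $[n]$ and all $\mu\in[0,\infty]^n$.
\end{thm}

We keep this notation and put $p=p_{P,\lambda}$ and $\eta=e^{-L}$. The proof
compares both sides with the true parameters. One of the two comparisons is
the bracketing argument of \citet{WS}.

\begin{prop}\label{prop:upper}
With probability at least $1-\eta$, all pairs $(Q,\mu)$ satisfy
\[
 \ell(Q,\mu)\le\ell(P,\lambda)-2NH^2(p,p_{Q,\mu})+C(n^2+nL).
\]
\end{prop}

\begin{proof}
In the network $(Q,\mu)$, put $\theta_j=\mu_j/(1+\mu_j)=\bbe[e^{-Z_j}]$. The
time $X_k$ is the largest sum of waiting times along a chain ending in $k$.
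Hence $e^{-X_k}$ is a nondecreasing $1$-Lipschitz function of $e^{-Z_j}$. If
we change $\theta_j$ to $\theta_j'$ and keep $T,E_1,\dots,E_n$, then the
membership of $k$ in $G$ changes with probability at most
$|\theta_j-\theta_j'|$. Therefore
\[
 |p_{Q,\mu}(S)-p_{Q,\mu'}(S)|\le n\sum_j|\theta_j-\theta_j'|.
\]
In particular, the model is compact and the maximum in
Theorem~\ref{thm:main} exists.

Let $\gamma=2^{-n-1}N^{-2}$. Take all posets and a grid of mesh $\gamma/n^2$
for $\theta$, and add $\gamma$ to each coordinate of the resulting
distributions. We obtain a family $\mathcal B$ of vectors with
$\log|\mathcal B|\le C(n^2+nL)$ such that each $q=p_{Q,\mu}$ satisfies
$q\le\bar q\le q+2\gamma$ for some $\bar q\in\mathcal B$. For this $\bar q$ we
have $\sum_S\sqrt{p(S)\bar q(S)}\le1-H^2(p,q)+1/N$. By Markov's inequality,
with probability at least $1-\eta$, all $\bar q\in\mathcal B$ satisfy
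\[
 \prod_m\sqrt{\bar q(G_m)/p(G_m)}\le
 |\mathcal B|\,e^L\Bigl(\sum_S\sqrt{p(S)\bar q(S)}\Bigr)^N .
\]
Taking logarithms gives the claim.
\end{proof}

For a fixed network, the exact theorem is recovered in the limit.

\begin{cor}
Fix $(P,\lambda)$. With probability tending to one as $N\to\infty$, we have
$\hP=P$, and this is the only ML poset.
\end{cor}

\begin{proof}
Eventually all of $J(P)$ is observed. Then $\hP=P$, and $P$ refines every
poset $Q$ of positive likelihood. Suppose that $p_{Q,\mu}=p$ for such a $Q$.
Each event lies in $G$, and also in $\exit_Q(G)$, with positive probability,
so $0<\mu_j<\infty$ for all $j$. Comparing supports gives $J(Q)=J(P)$, that
is, $Q=P$. By compactness, $H^2(p,p_{Q,\mu})$ is bounded away from zero for
the other posets refined by $P$, and Proposition~\ref{prop:upper} excludes
them.
\end{proof}

The other comparison, a lower bound for $\ell(\hP,\hl)-\ell(P,\lambda)$, is
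the main work, and we first describe the idea. The poset $\hP$ may contain
many spurious relations. The hidden occurrence times can violate them, in
which case the uncensored likelihood of $\hP$ is zero. We therefore rescale
the hidden waiting times, one event after another, until they form a history
of the fitted network with the same genotype. The cost in log-likelihood
turns out to be quadratic in the relative delay of each event. To obtain the
order $n^2$, we show that an event is delayed by at most $n$ of the spurious
relations, and that these are selected without favoring large delays.

\section{The Estimated Rates}

In this section, we describe the accuracy of $\hl$. Relabeling the events, we
may assume that $1,\dots,n$ is a linear extension of $P$, so that $\hP$
refines $P$. This affects only the breaking of ties, and hence not
$\ell(\hP,\hl)$. Put
\[
 a_j=\Prob(j\in G),\qquad b_j=\Prob(j\in\exit_P(G)),\qquad w_j=\min(a_j,b_j).
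\]
By \eqref{eq:theta}, $a_j=\lambda_jb_j$. We fix a large absolute constant
$K_0$ and then a large absolute constant $K\ge8K_0$. Within this section,
$C$ does not depend on them. Let
\[
 \tau_j=\frac{KnL^3}{Na_j}.
\]
An event $j$ is \emph{accurate} if $Nw_j\ge K_0nL$. An ordered pair $(i,j)$ of
distinct events is \emph{rare} if
\[
 v_{ij}=\Prob(j\in G,\ i\notin G)\le 4L/N .
\]
These notions do not depend on the data. In an observation with $U_j>0$, we
call $j$ \emph{early} if $U_j\ge\tau_j+8L/\lambda_j$, and \emph{late} otherwise.

From now on, each observation includes its hidden variables
$T,E_1,\dots,E_n$. Let $\#F$ be the number of observations with a property
$F$. The sample is \emph{typical} if the following two conditions hold.
\begin{itemize}
\item[(T1)] In each observation, $T$ and all $E_j$ lie in $[\eta,L]$, and no
$Y_j$ lies in $(0,\eta)$.
\item[(T2)] We have $|\sqrt{\#F}-\sqrt{N\Prob(F)}|\le2\sqrt{x}$ with $x=L$ for
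all $F$ of the forms $\{j\in G\}$, $\{j\in G,\,i\notin G\}$ and
$\{j\in G,\,j\text{ late}\}$, and with $x=(|I|+1)L$ for all
$F=\{j\in\exit_P(G),\,I\subseteq G\}$, where $I\subseteq[n]$.
\end{itemize}
Condition (T1) fails with probability at most $(3n+2)N\eta$. By Bernstein's
inequality, each inequality in (T2) fails with probability at most $2e^{-x}$.
Since $\sum_I\eta^{|I|}=(1+\eta)^n\le3/2$, the sample is typical with
probability at least $1-12n^2N\eta$.

Let $d_j$ be one plus the number of events covered by $j$ in $\hP$. An event
is covered by at most one element of a chain, so
\begin{equation}\label{eq:deg}
 \sum_{j\in\Gamma}d_j\le2n\qquad\text{for every chain $\Gamma$ of $\hP$.}
\end{equation}

\begin{lem}\label{lem:rates}
For a typical sample, the following hold.
\begin{itemize}
\item[(a)] If $i\prec j$ in $\hP$, then $(i,j)$ is rare.
\item[(b)] If $j$ is accurate, then
$(\hl_j/\lambda_j-1)^2\le CnL/(Nw_j)\le1/100$.
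\item[(c)] If $\lambda_j\ge1$ and $Na_j\ge16L$, then
$(\hl_j^{-1/2}-\lambda_j^{-1/2})^2\le Cd_jL/(Na_j)$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) is (T2) with $\#F=0$. Let $I$ be the set of events covered by $j$ in
$\hP$, and put
\[
 u=\Prob(j\in\exit_P(G),\ I\not\subseteq G),\qquad
 v=\Prob(j\in G,\ I\not\subseteq G).
\]
By (a), $v\le4d_jL/N$. Let $g=(\max_{i\in I}X_i-\sigma_j)_+$ and
$h=\min(g,1/(1+\lambda_j))$. No element of $I$ lies above $j$ in $P$, so
$(\sigma_j,g)$ is independent of $(T,E_j)$. Using $1-e^{-x}\ge xe^{-x}$, we get
\begin{align*}
 u&=\bbe\int_0^ge^{-\sigma_j-t}e^{-\lambda_jt}\,dt\le\bbe[e^{-\sigma_j}h],\\
 v&=\bbe\int_0^ge^{-\sigma_j-t}(1-e^{-\lambda_jt})\,dt
   \ge\frac{\lambda_j}{2e}\,\bbe[e^{-\sigma_j}h^2].
\end{align*}
Since $\bbe[e^{-\sigma_j}]=a_j+b_j$, the Cauchy--Schwarz inequality gives
\[
 (u/b_j)^2\le2ev\,\frac{a_j+b_j}{a_jb_j}\le\frac{4ev}{w_j}.
\]
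Now $B_j$ counts the observations with $j\in\exit_P(G)$ and $I\subseteq G$, a
property of probability $b_j-u$. By (T2), both $\sqrt{A_j/(Na_j)}$ and
$\sqrt{B_j/(Nb_j)}$ are therefore within $C\sqrt{d_jL/(Nw_j)}$ of one. The
quotient of the second by the first is $(\lambda_j/\hl_j)^{1/2}$. This proves
(b) if $K_0$ is large. In (c) we have $w_j=b_j$ and
$\sqrt{A_j/(Na_j)}\ge1/2$. Hence
$((\lambda_j/\hl_j)^{1/2}-1)^2\le Cd_jL/(Nb_j)$, and we divide by $\lambda_j$.
\end{proof}

An event $j\in G$ uses up the fraction $Z_j/U_j$ of the remaining time. We
will replace this fraction by
\[
 \zeta_j=\begin{cases}E_j/(\hl_jU_j)&\text{if $j$ is early,}\\
 E_j/(\lambda_jU_j)&\text{if $j$ is late.}\end{cases}
\]
On a logarithmic scale, the two fractions correspond to
\[
 \xi_j=-\log(1-Z_j/U_j)=\log(U_j/Y_j),\qquad \hxi_j=-\log(1-\zeta_j).
\]

\begin{lem}\label{lem:steps}
In each observation of a typical sample, the following hold.
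\begin{itemize}
\item[(a)] If $j$ is early, then $j\in G$ and $\zeta_j\le1/2$.
\item[(b)] If $U_j\ge2\tau_j$, then $j$ is early or accurate.
\item[(c)] Let $t\le1$, and let $\Gamma\subseteq G$ be a chain of $\hP$ with
$\sum_{j\in\Gamma}\xi_j\le3L$ and $\tau_j\le tU_j$ for all $j\in\Gamma$. Then
$\sum_{j\in\Gamma}|\hxi_j-\xi_j|\le\sqrt t/20$.
\end{itemize}
\end{lem}

\begin{proof}
Let $j$ be early. Then $Z_j/U_j\le1/8$, so $j\in G$. From $U_j\le L$ we get
$\lambda_j\ge8$ and $Na_j\ge KnL^2$. Lemma~\ref{lem:rates}(c) shows that
\[
 \beta_j:=\bigl(\sqrt{\zeta_j}-\sqrt{Z_j/U_j}\bigr)^2
 \le\frac{Cd_j}{KnL}\cdot\frac{\tau_j}{U_j}\le\frac18 .
\]
Hence $\zeta_j\le2Z_j/U_j+2\beta_j\le1/2$, which proves (a). Moreover,
\[
 |\hxi_j-\xi_j|\le2|\zeta_j-Z_j/U_j|\le2\beta_j+4\sqrt{\beta_j\xi_j}.
\]
For late $j$ we have $\hxi_j=\xi_j$. In (c), the $\beta_j$ of the early
elements sum to at most $Ct/(KL)$ by \eqref{eq:deg}. The Cauchy--Schwarz
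inequality bounds the sum in (c) by $C\sqrt{t/K}$, which suffices if $K$ is
large.

For (b), suppose that $j$ is not accurate. If $Na_j<K_0nL$, then
$\tau_j>L\ge U_j$, contrary to the hypothesis. So $Nb_j<K_0nL$. Then
$8L/\lambda_j=8Lb_j/a_j\le\tau_j$, and $j$ is early.
\end{proof}

\section{Spurious Relations}

Our goal in this section is to bound the delay that rare pairs cause when
they are imposed as relations. Fix a linear extension $\pi$ of $P$. Let $R$
be the poset generated by all rare pairs $(i,j)$ in which $i$ comes before
$j$ in $\pi$. It refines $P$ and does not depend on the data. By
Lemma~\ref{lem:rates}(a), it refines $\hP$ whenever the sample is typical and
$\pi$ is a linear extension of $\hP$.

For $i\prec_Rk$, let $W(i,k)$ be the maximum of $Z_{j_1}+\dots+Z_{j_s}$ over
all chains $i\prec j_1\prec\dots\prec j_s=k$ of $R$, and put $W(k,k)=0$. The
maximizing chain is almost surely unique, and we denote its element $j_1$ by
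$\nu(i,k)$. This element covers $i$ in $R$, so $(i,\nu(i,k))$ is rare. The
rest of the maximizing chain is found by iterating $\nu(\cdot,k)$. Define
\[
 g_{ij}=(X_i-\sigma_j)_+,\qquad
 \chi_{ij}=\min\Bigl(g_{ij},\frac{\lambda_jg_{ij}^2}{\max(E_j,\eta)}\Bigr),
 \qquad \Psi_k=\sum_{i\prec_Rk}\chi_{i,\nu(i,k)},
\]
and
\[
 V_k=\begin{cases}
 0&\text{if }Y_k<\eta,\\
 1&\text{if $Y_k\ge\eta$ and $\pa_R(k)\not\subseteq G$,}\\
 \min\bigl(1,(L\Psi_k+\tau_k)/Y_k\bigr)&\text{otherwise.}
 \end{cases}
\]
The variable $V_k$ will bound the squared relative delay of event $k$. We
write $\sum_mV_k$ for its sum over the $N$ observations, and use the same
notation for other variables.

\begin{prop}\label{prop:V}
With probability at least $1-\eta$, we have $\sum_mV_k\le CnL^4$ for all
events $k$ and all linear extensions $\pi$ of $P$.
\end{prop}

\begin{proof}
Fix $\pi$ and $i\prec_Rk$. For each $j$ that covers $i$ in $R$, let $f_j$ be a
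nonnegative function of $(T,X_i,\sigma_j,E_j)$ that is nonincreasing in
$E_j$. We claim that
\begin{equation}\label{eq:select}
 \bbe[f_{\nu(i,k)}]\le\max_j\bbe[f_j].
\end{equation}
Indeed, $\nu(i,k)$ is a function of the $E_l$ with $l\succ_Ri$. The triple
$(T,X_i,\sigma_j)$ is independent of these variables, because $R$ refines $P$
and $j$ covers $i$. Thus $f_j$ and $\nu(i,k)$ are independent given $E_j$. A
chain that passes through another cover of $i$ avoids $j$, so
$\Prob(\nu(i,k)=j\mid E_j)$ is nondecreasing in $E_j$. On the other hand,
$\bbe[f_j\mid E_j]$ is nonincreasing. Chebyshev's inequality for oppositely
monotone functions gives
\[
 \bbe\bigl[f_j\one\{\nu(i,k)=j\}\bigr]\le\bbe[f_j]\,\Prob(\nu(i,k)=j),
\]
and summing over $j$ proves \eqref{eq:select}.

Suppose that $k\in G$ and $\pa_R(k)\not\subseteq G$. Iterating $\nu(\cdot,k)$
from a missing predecessor, we find an $i\notin G$ with $\nu(i,k)\in G$. By
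\eqref{eq:select} with $f_j=\one\{X_j<T\le X_i\}$, this has probability at
most $4nL/N$.

Next, let $j$ cover $i$ in $R$. We have $\bbe[1/\max(E_j,\eta)]\le L+2$ and
\[
 v_{ij}=\bbe\int_0^{g_{ij}}e^{-\sigma_j-t}(1-e^{-\lambda_jt})\,dt
 \ge\frac14\,\bbe\bigl[e^{-X_i}\min(g_{ij},\lambda_jg_{ij}^2)\bigr].
\]
Hence $\bbe[e^{-X_i}\chi_{ij}]\le4(L+2)v_{ij}\le CL^2/N$. Integrating over $T$
alone, separately for $Y_k\le1$ and $Y_k>1$, gives
\[
 \bbe\bigl[\one\{X_i<T,\ Y_k\ge\eta\}/Y_k\bigm|E_1,\dots,E_n\bigr]
 \le(L+1)e^{-X_i}.
\]
By \eqref{eq:select} with $f_j=e^{-X_i}\chi_{ij}$, it follows that
\[
 \bbe\bigl[\one\{\pa_R(k)\subseteq G,\ Y_k\ge\eta\}\,L\Psi_k/Y_k\bigr]
 \le CnL^4/N.
\]
Finally, $\bbe[\one\{Y_k\ge\eta\}\tau_k/Y_k]\le(L+1)a_k\tau_k\le CnL^4/N$.
Altogether, $\bbe[V_k]\le CnL^4/N$.

Since $0\le V_k\le1$, we have $\bbe[\exp(\sum_mV_k)]\le\exp(2N\bbe[V_k])$. So
the sum exceeds $2N\bbe[V_k]+2nL$ with probability at most $e^{-2nL}$. A union
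bound over the at most $n^{n+1}$ pairs $(k,\pi)$ completes the proof.
\end{proof}

Along any chain of $P$ that ends in $k\in G$, the $\xi_j$ sum to at most
$\log(T/Y_k)$. If $V_k$ is small, the chains of $R$ are not much longer. Note
that $\log(T/Y_k)\le2L$ under (T1).

\begin{lem}\label{lem:long}
Suppose that an observation satisfies \textup{(T1)}, that $k\in G$, and that
$V_k\le1/100$. Let $\Gamma$ be a chain of $R$ that ends in $k$. Then
$Y_j\ge0.9\,Y_k$ for all $j\in\Gamma$, and
\[
 \sum_{j\in\Gamma}\xi_j\le\log(T/Y_k)+4\sqrt{V_k}.
\]
\end{lem}

\begin{proof}
Put $\epsilon=\sqrt{V_k}/L$, so that $\Psi_k/\epsilon\le\sqrt{V_k}\,Y_k$. By
(T1), $\chi_{ij}=\min(g_{ij},g_{ij}^2/Z_j)$. Thus $g_{ij}>\epsilon Z_j$ implies
$\chi_{ij}\ge\epsilon g_{ij}$, and in every case
$g_{ij}\le\epsilon Z_j+\chi_{ij}/\epsilon$. Consequently,
\[
 X_j-X_i\ge Z_j-g_{ij}\ge(1-\epsilon)Z_j-\chi_{ij}/\epsilon .
\]
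Summing along the maximizing chain from $i$ to $k$ gives
\[
 Y_i\ge(1-\sqrt{V_k})\,Y_k+(1-\epsilon)W(i,k)\qquad\text{for all }i\preceq_Rk,
\]
which contains the first claim. Write $\Gamma$ as $j_1\prec\dots\prec j_s=k$,
and put
\[
 y_t=(1-\sqrt{V_k})\,Y_k+(1-\epsilon)\sum_{u>t}Z_{j_u},\qquad0\le t\le s.
\]
Then $y_t\le Y_{j_t}$ for $t\ge1$, and $y_0\le Y_{j_1}+Z_{j_1}\le T$. By
concavity of the logarithm,
\[
 \xi_{j_t}\le\log(1+Z_{j_t}/y_t)\le(1-\epsilon)^{-1}\log(y_{t-1}/y_t).
\]
The sum telescopes to at most
$(1-\epsilon)^{-1}\bigl(\log(T/Y_k)-\log(1-\sqrt{V_k})\bigr)$. The second claim
follows, because $\epsilon\log(T/Y_k)\le2\sqrt{V_k}$ and
$\epsilon\le\sqrt{V_k}\le1/10$.
\end{proof}

\section{Rescaling the Waiting Times}

In this section, we construct the rescaled history and prove
Theorem~\ref{thm:main}. Fix a poset $Q$ that refines $P$ and rates
$\mu\in[0,\infty]^n$, and put $q=p_{Q,\mu}$. Given an observation from the true
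network, we define the following variables along a linear extension of $Q$:
\[
 \hU_j=\min\bigl(T,\min_{i\prec_Qj}\hY_i\bigr),\qquad
 x_j=\begin{cases}
 1&\text{if }U_j=0,\\
 \hU_j/U_j&\text{if $j$ is early,}\\
 \mu_j\hU_j/(\lambda_jU_j)&\text{if $j$ is late,}
 \end{cases}
 \qquad \bar x_j=\min(x_j,\tfrac32),
\]
\[
 r_j=\begin{cases}
 \bar x_j&\text{if $\hU_j\ge\eta/2$ and $x_j\ge\eta^4$,}\\
 \eta^4&\text{otherwise,}
 \end{cases}
 \qquad
 \hY_j=\begin{cases}
 (\hU_j-r_jE_j/\mu_j)_+&\text{if }j\in G,\\
 0&\text{if }j\notin G.
 \end{cases}
\]
Thus $r_j$ is the factor by which $E_j$ is rescaled. The second case in its
definition prevents the new history from running out of time. Put
\begin{align*}
 \Lambda&=\prod_{j\in G}\one\{\hY_j>0\}\,r_je^{(1-r_j)E_j}
          \prod_{j\notin G}e^{\lambda_jU_j-\mu_j\hU_j},\\
 \Lambda'&=\prod_{j\in G}(2-\bar x_j)e^{(\bar x_j-1)E_j}
          \prod_{j\notin G}e^{(\bar x_j-1)\lambda_jU_j}.
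\end{align*}
The first product is the likelihood ratio of the rescaling. The second
belongs to the opposite rescaling, and it serves to cancel the first order
terms of $\log\Lambda$.

\begin{lem}\label{lem:mart}
We have $\bbe[\Lambda\one\{G=S\}]\le q(S)$ for all $S$, and $\bbe[\Lambda']=1$.
\end{lem}

\begin{proof}
As in \eqref{eq:int}, the first expectation equals
\[
 \int e^{-T}\prod_{j\in S}\one\{Y_j>0,\ \hY_j>0\}\,r_je^{-r_jE_j}
 \prod_{j\notin S}e^{-\mu_j\hU_j}\,dT\,dE_S .
\]
Here $r_j$ is positive and depends only on $T$ and the $E_i$ with $i\in S$
that come before $j$. Drop the conditions $Y_j>0$, and take $r_jE_j$ as a new
variable for each $j\in S$, starting with the last one. The result is the
integral \eqref{eq:int} for $q(S)$.

Given $T$ and the earlier $E_i$, the numbers $y=2-\bar x_j>0$ and
$z=\lambda_jU_j$ are fixed, and $j\in G$ if and only if $E_j<z$. So the factor
of $\Lambda'$ that belongs to $j$ has conditional expectation
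$\int_0^zye^{-yt}\,dt+e^{-yz}=1$.
\end{proof}

The pair $(\hP,\hl)$ ranges over a fixed set $\mathcal F$ of at most
$2^{n^2}(N+1)^{2n}$ pairs $(Q,\mu)$ in which $Q$ refines $P$. For each of them,
Lemma~\ref{lem:mart} shows that $\prod_m\Lambda\,p(G_m)/q(G_m)$, with $0/0=0$,
and $\prod_m\Lambda'$ have expectation at most one. By Markov's inequality,
with probability at least $1-2\eta$ all these products are at most
$|\mathcal F|e^L$. In that case,
\begin{equation}\label{eq:markov}
 \ell(Q,\mu)-\ell(P,\lambda)\ge\sum_m\log(\Lambda\Lambda')-C(n^2+nL)
 \qquad\text{for all }(Q,\mu)\in\mathcal F.
\end{equation}

For the rest of this section, the sample is typical and $(Q,\mu)=(\hP,\hl)$.
The variables $V_k$ are taken with respect to a linear extension $\pi$ of
$\hP$. The next three lemmas apply to each of the $N$ observations.

\begin{lem}\label{lem:loss}
We have $\log(\Lambda\Lambda')=-\sum_jD_j$, where
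\[
 D_j=\begin{cases}
 -\log\bigl(r_j(2-\bar x_j)\bigr)+(r_j-\bar x_j)E_j&\text{if }j\in G,\\
 (x_j-\bar x_j)\lambda_jU_j&\text{if }j\notin G.
 \end{cases}
\]
Moreover, $D_j\le5L$ for $j\in G$.
\end{lem}

\begin{proof}
Let $j\in G$. Then $\pa_Q(j)\subseteq G$ and $\mu_j\ge1/N$. In the first case of
the definition of $r_j$ we have $r_j\le x_j$, so
\[
 \hY_j\ge\hU_j(1-\zeta_j)\ge\frac\eta2\min\Bigl(\frac12,\frac{Y_j}{U_j}\Bigr)
 \ge\frac{\eta^2}{2L}
\]
by Lemma~\ref{lem:steps}(a). In the second case, $\hY_j\ge\hU_j-\eta^4LN$. By
induction, $\hY_j\ge\eta^2/(2L)-n\eta^4LN>0$, so all indicators in $\Lambda$
equal one. An event $j\notin G$ either has $U_j=\hU_j=0$ or is late, again by
Lemma~\ref{lem:steps}(a). In both cases $\mu_j\hU_j=x_j\lambda_jU_j$, and the
formula follows. The bound holds because $r_j\ge\eta^4$, $2-\bar x_j\ge1/2$,
and $r_j-\bar x_j\le\eta^4$.
\end{proof}

By Lemmas~\ref{lem:rates}(b) and~\ref{lem:steps}(b),
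\begin{equation}\label{eq:x}
 0.9\,\hU_j/U_j\le x_j\le1.1\,\hU_j/U_j\qquad\text{if }U_j\ge2\tau_j .
\end{equation}
If $j\in G$, $U_j\ge2\tau_j$ and $\hU_j\ge\eta/2$, then \eqref{eq:x} gives
$x_j\ge\eta^4$. Hence $r_j=\bar x_j$, and
\begin{equation}\label{eq:step}
 \hY_j\ge\hU_j\,e^{-\hxi_j},\qquad\text{with equality if }\hU_j\le1.1\,U_j .
\end{equation}
We first show that the rescaled history is never far ahead of the true one.

\begin{lem}\label{lem:ahead}
If $k\in G$ and $U_k\ge2\tau_k$, then both $\log(\hU_k/U_k)$ and
$\log(\hY_k/Y_k)$ are at most $\frac1{20}\sqrt{\tau_k/U_k}$. For every $k$ with
$U_k>0$, we have $\hU_k\le1.1\max(U_k,2\tau_k)$.
\end{lem}

\begin{proof}
Let $U_k>0$. Passing repeatedly to the predecessor in $P$ that occurred last,
we obtain a chain $j_1\prec\dots\prec j_s=k$ of $P$ with $U_{j_1}=T$ and
$U_{j_{t+1}}=Y_{j_t}$. Along it, $U_{j_t}\ge U_k$, $\tau_{j_t}\le\tau_k$, and
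$\hU_{j_{t+1}}\le\hY_{j_t}$.

Suppose that $k\in G$ and $U_k\ge2\tau_k$. Then
$\sum_t\xi_{j_t}=\log(T/Y_k)\le2L$. By Lemma~\ref{lem:steps}(c), the sums
$\Delta_t=\sum_{u\le t}|\hxi_{j_u}-\xi_{j_u}|$ are at most
$\frac1{20}\sqrt{\tau_k/U_k}<\log1.1$. We show by induction on $t$ that
\[
 \log(\hU_{j_t}/U_{j_t})\le\Delta_{t-1}\qquad\text{and}\qquad
 \log(\hY_{j_t}/Y_{j_t})\le\Delta_t .
\]
The first inequality follows from the second one for $t-1$, or from
$\hU_{j_1}\le T$. If $\hU_{j_t}\ge\eta/2$, the second follows from the first and
the equality in \eqref{eq:step}. Otherwise, $\hY_{j_t}<\eta/2<Y_{j_t}$.

The last assertion follows from $\hU_k\le T$ if $s=1$ or $T<2\tau_k$.
Otherwise, let $t<s$ be the largest index with $U_{j_t}\ge2\tau_k$. The first
assertion, applied to $j_t$, gives
$\hU_k\le\hY_{j_t}\le1.1\,Y_{j_t}=1.1\,U_{j_{t+1}}$. Either $j_{t+1}=k$ or
$U_{j_{t+1}}<2\tau_k$.
\end{proof}

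When $V_k$ is small, the rescaled history is not far behind either.

\begin{lem}\label{lem:behind}
If $k\in G$ and $V_k\le1/100$, then
\[
 D_k\le CV_k+C(\mu_k/\lambda_k-1)^2\,\one\{k\text{ is late and accurate}\}.
\]
\end{lem}

\begin{proof}
We have $\tau_k\le V_kY_k\le L$, so $Na_k\ge KnL^2\ge8L$. If $j\prec_Qk$, then
$(j,k)$ is rare, so $a_j\ge a_k-4L/N\ge a_k/2$. By Lemma~\ref{lem:long},
\[
 \tau_j\le2\tau_k\le4V_kU_j\le U_j/2\qquad\text{for all }j\preceq_Qk.
\]
Let $\Gamma$ be a chain of $Q$ that ends in $k$. Lemmas~\ref{lem:long}
and~\ref{lem:steps}(c), with $\xi_k=\log(U_k/Y_k)$, give
\[
 \sum_{j\in\Gamma\setminus\{k\}}\hxi_j\le\log(T/U_k)+5\sqrt{V_k}.
\]
For $j\preceq_Qk$, let $h_j$ be the largest sum of the $\hxi_i$ over a chain of
$Q$ strictly below $j$. We have just shown that
$Te^{-h_j}\ge U_ke^{-5\sqrt{V_k}}\ge\eta/2$. So \eqref{eq:step} applies
inductively and yields $\hU_j\ge Te^{-h_j}$ for all $j\preceq_Qk$. Together with
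Lemma~\ref{lem:ahead}, this shows that
\[
 -5\sqrt{V_k}\le\log(\hU_k/U_k)\le\sqrt{V_k}/20 .
\]
By \eqref{eq:x}, we get $1/2\le x_k\le3/2$ and $r_k=x_k$. Therefore
\[
 D_k=-\log\bigl(1-(1-x_k)^2\bigr)\le2(1-x_k)^2 .
\]
The claim follows from the definition of $x_k$, since a late $k$ is accurate
by Lemma~\ref{lem:steps}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-16n^2N\eta\ge1-\delta$, the sample is typical,
\eqref{eq:markov} holds, and the conclusions of Propositions~\ref{prop:upper}
and~\ref{prop:V} hold. We show that then $\sum_mD_k\le CnL^5$ for each $k$.

First consider the observations with $k\notin G$. Here $D_k=0$ unless
$x_k>3/2$. In that case $\hU_k>0$, so $k\in\exit_Q(G)$, and there are at most
$B_k$ such observations. Lemma~\ref{lem:ahead} and \eqref{eq:x} show that
$x_k>3/2$ forces $U_k<2\tau_k$. Hence
$D_k\le\mu_k\hU_k\le\mu_k\min(L,2.2\tau_k)$. By (T2), $A_k\le2Na_k+8L$, so the
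total contribution is at most
\[
 A_k\min(L,2.2\tau_k)\le4.4\,Na_k\tau_k+8L^2\le CnL^3 .
\]

Now consider the observations with $k\in G$. If $V_k>1/100$, then
$D_k\le500LV_k$ by Lemma~\ref{lem:loss}. Otherwise Lemma~\ref{lem:behind}
applies. By Proposition~\ref{prop:V}, the terms that involve $V_k$ sum to at
most $CnL^5$. The remaining term occurs only if $k$ is accurate. Given that
it is positive, $U_k$ is $\Exp(1)$, so
\[
 \Prob(k\in G,\ k\text{ late})
 \le\min\bigl(a_k,\,(a_k+b_k)(\tau_k+8L/\lambda_k)\bigr)
 \le16Lw_k+2KnL^3/N .
\]
Here we use the first term of the minimum if $a_k\le b_k$, and the second
otherwise. By (T2) and Lemma~\ref{lem:rates}(b), the remaining term sums to at
most
\[
 C(LNw_k+nL^3)\min\bigl(1,nL/(Nw_k)\bigr)\le CnL^3 .
\]

Summing over $k$ and using \eqref{eq:markov}, we obtain
$\ell(\hP,\hl)\ge\ell(P,\lambda)-Cn^2L^5$, for any way of breaking ties.
Proposition~\ref{prop:upper}, applied to a maximizer of $\ell$, now gives the
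first assertion. Applied to $(\hP,\hl)$, it gives the second.
\end{proof}

\section{Lower Bounds}

In this section, we show that both bounds of Theorem~\ref{thm:main} are
optimal up to logarithmic factors. The loss in likelihood can be caused by
the poset alone, so it cannot be avoided by fitting the rates more carefully.
The construction uses a chain of events to reveal elapsed time, in the spirit
of the background clock of \citet{Gotovos}.

\begin{thm}\label{thm:gap}
For all large $n$, there is a network $(P,\lambda)$ on $n$ events such that,
for $N=n^{10}$, with probability at least $9/10$,
\[
 \max_\mu\,\ell(\hP,\mu)\le\ell(P,\lambda)-cn^2\log n .
\]
\end{thm}

\begin{proof}
Let $r=\lfloor n/4\rfloor$. Take a set $F=F_0\cup F_1$ of $2r$ minimal events,
with $|F_0|=|F_1|=r$, and a chain $k_1\prec\dots\prec k_{n-3r}$ above all of
$F$. These events have rate $r$ and form the \emph{base}. The other $r$ events
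form a set $M$. Each of them has predecessor set $F_0$ and rate
$\epsilon=r^3/(100N)$. Note that
\[
 \Prob(F\subseteq G)=\prod_{u=1}^{2r}\frac{ur}{1+ur}\to1,
\]
and that the whole base lies in $G$ with probability at least $c$.

We first determine $\hP$. By \eqref{eq:chain}, the order ideal generated by any
one base event has probability at least $cr^{-3}$. For $j\in M$,
\[
 \Prob(j\in G,\ k_1\notin G)\ge
 \Prob(F_0\subseteq G)\,\frac{\epsilon}{(1+r+\epsilon)(1+r)}\ge\frac{cr}{N}.
\]
Two given elements of $M$ occur together with probability at most
$\bbe[\epsilon^2T^2]=2\epsilon^2$. So, with probability tending to one, all the
ideals above are observed, each $j\in M$ is observed without $k_1$, and no
observation contains two elements of $M$. Then every spurious relation
$i\prec j$ of $\hP$ has $i\in F_1$ and $j\in M$. For a pair in $F_1\times M$,
\[
 v_{ij}\le\Prob\bigl(X_i>\max_{l\in F_0}X_l\bigr)\,\frac{\epsilon}{r^2}
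 \le\frac1{100N}.
\]
By Markov's inequality, with probability at least $0.96$, at most $r^2/4$ of
these pairs fail to be relations of $\hP$. In that case, at least $r/2$
elements of $M$ have at least $3r/2$ predecessors.

Let $Q$ be a poset of this form, and let $q=p_{Q,\mu}$ with arbitrary $\mu$. By
Proposition~\ref{prop:upper} with $\delta=1/2$, it suffices to prove
$NH^2(p,q)\ge cr^2\log r$. We may assume that $NH^2(p,q)\le n^3$. Then $p$ and
$q$ have total variation distance $O(n^{-7/2})$. By \eqref{eq:theta}, the base
events have $\mu_i=r(1+O(n^{-5/2}))$, and the events of $M$ have
$\mu_j=O(n^{-7/2})$. In \eqref{eq:chain}, we may therefore replace the base
rates by $r$ and omit the rates of $M$ from the denominators, with a relative
error of $O(n^{-3/2})$.

For $1\le t\le r$, let $S_t=F\cup\{k_1,\dots,k_{t-1}\}$. Its probability in the
base network is
\[
 \rho_t=\Prob(F\subseteq G)\,\frac{r^{t-1}}{(1+r)^t}\ge\frac cr .
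\]
Let $j\in M$ have $f$ predecessors in $Q$. A saturated chain leading to
$S_t\cup\{j\}$ arises from one leading to $S_t$ by inserting $j$ at a state
that contains $\pa_Q(j)$. This repeats the denominator of that state. All
orders of $F$ have equal weight, so
\[
 q(S_t\cup\{j\})=\bigl(1+O(n^{-3/2})\bigr)\,\mu_j\rho_t\,\frac{\gamma_f+t}{1+r},
 \qquad
 \gamma_f=\sum_{u=1}^{2r}\frac{1+r}{1+ur}\,
 \frac{\binom{2r-f}{u}}{\binom{2r}{u}} .
\]
The same formula holds for $p$, with $\epsilon$ and $\gamma_r$ in place of
$\mu_j$ and $\gamma_f$. In particular, $Np(S_t\cup\{j\})\ge crt$.

We have $\gamma_r\le\sum_u2^{-u}\le1$. Each term of $\gamma_f$ is nonincreasing
in $f$, and the term $u=1$ shows that $\gamma_f\le\gamma_r-1/4$ for $f\ge3r/2$.
For such $f$, the function $\phi(t)=(\gamma_f+t)/(\gamma_r+t)\le1$ satisfies
\[
 \frac{\phi(2t)}{\phi(t)}\ge
 1+\frac{(\gamma_r-\gamma_f)\,t}{(\gamma_r+t)(\gamma_r+2t)}\ge1+\frac1{24t}.
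\]
Let $t\le r/2$. Whatever the value of $\mu_j$, it follows that
$|\sqrt{q/p}-1|\ge c/t$ at one of the genotypes $S_t\cup\{j\}$ and
$S_{2t}\cup\{j\}$. Since $2H^2(p,q)\ge\sum p\,(\sqrt{q/p}-1)^2$, these two
genotypes contribute at least $cr/t$ to $NH^2(p,q)$. Summing over odd
$t\le r/2$ and over at least $r/2$ events $j$ gives the claim.
\end{proof}

The next theorem shows that no estimator, efficiently computable or not, has
a much smaller worst case risk than $(\hP,\hl)$. The proof uses the hypercube
method of \citet{Assouad}.

\begin{thm}\label{thm:minimax}
Let $n\ge6$ and $N\ge n^2\log n$. For every estimator $\widetilde p$ of the
genotype distribution, there is a network $(P,\lambda)$ on $n$ events with
\[
 \bbe\bigl[H^2(p_{P,\lambda},\widetilde p)\bigr]\ge\frac{cn^2}{N\log n}.
\]
\end{thm}

\begin{proof}
Let $r=\lfloor n/3\rfloor$, and take disjoint sets $F_0,F_1,M$ of size $r$. The
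events of $F=F_0\cup F_1$ are minimal and have rate $\rho=\log(2r)\ge1$. The
events of $M$ have rate $\epsilon=r\rho/(2N)\le1/r$. For
$\omega\in\{0,1\}^{F_1\times M}$, give $j\in M$ the predecessors
$F_0\cup\{i:\omega_{ij}=1\}$. Any remaining events lie above $F\cup M$ and have
rate one. Let $p_\omega$ be the resulting distribution.

Consider the genotype $S_{ij}=(F\setminus\{i\})\cup\{j\}$. If $\omega_{ij}=1$,
it has probability zero. If $\omega_{ij}=0$, the terms of \eqref{eq:chain} in
which $j$ comes last give
\[
 p_\omega(S_{ij})\ge\frac{\epsilon}{2r(2+\rho)^2}
 \prod_{u=2}^{2r}\frac{u\rho}{2+u\rho}\ge\frac{e^{-2}}{36N\rho}=:\alpha .
\]
Suppose that $\omega$ and $\omega'$ differ only in the entry $(i,j)$. Couple the
two networks by letting $j$ occur at the first point after $\sigma_j$ of a
common Poisson process of rate $\epsilon$. The genotypes can differ only if
this process has a point after $\max_{l\in F_0}X_l$ and before $X_i$. This has
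probability at most $\epsilon/((r+1)\rho)\le1/(2N)$. So the two samples have
total variation distance at most $1/2$.

Now choose $\omega$ uniformly at random, and guess that $\omega_{ij}=1$ exactly
when $\widetilde p(S_{ij})<\alpha/4$. Each guess is wrong with probability at
least $1/4$, and each wrong guess contributes at least $\alpha/4$ to
$2H^2(p_\omega,\widetilde p)$. The average risk is therefore at least
$r^2\alpha/32$.
\end{proof}

\section{Discussion}

For fully observed data, model selection and parameter estimation in the
CT-CBN reduce to explicit formulas. We have shown that explicit formulas
remain nearly optimal when only genotypes are seen. Theorem~\ref{thm:main}
differs from the uncensored theorem in two respects: it assumes that the data
come from the model, and it allows an additive error.
Example~\ref{ex:three} and Theorem~\ref{thm:gap} show that both differences
are necessary.

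The result also accounts for an empirical finding of \citet{BS}, who report
that the D-CBN estimates make a good starting point for the EM algorithm.
With high probability, no number of iterations, restarts, or changes of poset
can improve on that starting point by more than $Cn^2L^5/N$ in log-likelihood
per observation. The size of the lattice $J(P)$, which governs the cost of the
EM algorithm, enters neither this bound nor the running time of the estimator.

Two questions remain. The loss in likelihood needs at least one logarithmic
factor, and we do not know the correct power. Also, our analysis assumes that
genotypes are read without error. In the presence of errors, as in the model
of \citet{Gerstung}, the largest compatible poset loses true relations, and a
uniform guarantee would require a different estimator.

\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{Assouad}
P.~Assouad. Deux remarques sur l'estimation.
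\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem[Beerenwinkel and Sullivant(2009)]{BS}
N.~Beerenwinkel and S.~Sullivant. Markov models for accumulating mutations.
\emph{Biometrika}, 96:645--661, 2009. Statements are numbered as in
arXiv:0709.2646.

\bibitem[Beerenwinkel et~al.(2007)]{BES}
N.~Beerenwinkel, N.~Eriksson, and B.~Sturmfels. Conjunctive Bayesian networks.
\emph{Bernoulli}, 13:893--909, 2007.

\bibitem[Desper et~al.(1999)]{Desper}
R.~Desper, F.~Jiang, O.-P. Kallioniemi, H.~Moch, C.~H. Papadimitriou, and
A.~A. Sch\"affer. Inferring tree models for oncogenesis from comparative genome
hybridization data. \emph{J. Comput. Biol.}, 6:37--51, 1999.

\bibitem[Gerstung et~al.(2009)]{Gerstung}
M.~Gerstung, M.~Baudis, H.~Moch, and N.~Beerenwinkel. Quantifying cancer
progression with conjunctive Bayesian networks.
\emph{Bioinformatics}, 25:2809--2815, 2009.

\bibitem[Gotovos et~al.(2021)]{Gotovos}
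A.~Gotovos, R.~Burkholz, J.~Quackenbush, and S.~Jegelka. Scaling up
continuous-time Markov chains helps resolve underspecification.
arXiv:2107.02911, 2021.

\bibitem[Montazeri et~al.(2015)]{M15}
H.~Montazeri, H.~F. G\"unthard, W.-L. Yang, R.~Kouyos, and N.~Beerenwinkel.
Estimating the dynamics and dependencies of accumulating mutations with
applications to HIV drug resistance. \emph{Biostatistics}, 16:713--726, 2015.

\bibitem[Montazeri et~al.(2016)]{M16}
H.~Montazeri, J.~Kuipers, R.~Kouyos, J.~B\"oni, S.~Yerly, T.~Klimkait,
V.~Aubert, H.~F. G\"unthard, and N.~Beerenwinkel. Large-scale inference of
conjunctive Bayesian networks. \emph{Bioinformatics}, 32:i727--i735, 2016.

\bibitem[Wong and Shen(1995)]{WS}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and
convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.

\end{thebibliography}

\end{document}
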